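\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\af}{\mathfrak{a}}
\newcommand{\tF}{\mathsf{F}}
\newcommand{\tL}{\mathsf{L}}
\newcommand{\tI}{\mathsf{I}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ass}[theo]{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem*{hypo}{Hypothesis $H_0(\af)$}
\newtheorem*{alt}{Alternative $H_1(\af)$}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}
\title{The identification boundary for volatility jumps\\ in noisy It\^{o} semimartingales}
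\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
One day of $n$ noisy prices reveals volatility jumps down to a size of about $n^{-\af/(4\af+2)}$, where $\af$ is the regularity of the volatility under the null hypothesis. We determine what arbitrarily many days reveal. For $\af\le1/2$ and stochastic volatility models without leverage, we give a necessary and sufficient condition under which a model with volatility jumps generates \emph{exactly} the same law of returns, on an infinite horizon, as a model with $\af$-regular volatility. If the latter may react to observed prices, the boundary is $n^{-\af/(4\af+2)}$. Polynomially larger jumps are found in one day, and smaller jumps cannot be found with any amount of data. The boundary moves to $n^{-\af/(2\af+1)}$ under exogenous noise, and to $n^{-\af}$ if leverage is excluded too. The proof rests on a regularity estimate, uniform in $n$, for a Markovian projection conditional on the observations.

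\medskip\noindent
\emph{Keywords:} High-frequency data, identification, market microstructure, Markovian projection, volatility jump

\noindent\emph{MSC 2020:} 62M10, 62G10, 60G35
\end{abstract}

\section{Introduction}\label{sec:1}
Whether volatility moves by jumps is a basic specification question of financial econometrics. \citet{TT} find evidence for such jumps in a volatility index. From prices alone the question is harder, because volatility is latent. \citet{JT} and, under microstructure noise, \citet{BW} test for volatility jumps at the times of price jumps. The present work concerns jumps at unknown times. The log-price and its observations are
\begin{align}\label{model}
X_t=X_0+\int_0^t\sigma_s\,dW_s\,,\qquad Y_i=X_{t_i}+\varepsilon_i\,,\qquad t_i=i/n\,,\quad i=0,1,2,\ldots
\end{align}
The time unit is one day. The null hypothesis says that $\sigma^2$ is continuous with regularity $\af$.

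For one day without noise, \citet{BJV} prove that the minimax detection boundary is $(n/\log n)^{-\af/(2\af+1)}$. \citet{BM} construct a noise-robust Gumbel test whose rate is close to $n^{\af/(4\af+2)}$, and they conjecture that it is minimax-optimal. Later work includes jump tests for directly observed fractional processes \citep{BSo} and sharp tests for constant volatility \citep{BR}.

These results concern a fixed time interval. In practice, years of data are available, and the aim is to decide whether the \emph{model} needs volatility jumps. A lower bound for one day does not settle this, since jumps that are invisible on each day might be discovered by pooling days. We therefore ask which volatility jumps are identified by the law of the whole infinite sequence of returns.

We answer this question for $\af\le 1/2$, the range that covers diffusive and rough volatility. The answer depends on what the volatility may react to under the null hypothesis:
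\begin{center}
\begin{tabular}{lll}
\toprule
Null models & Identification boundary & $\af=1/2$\\
\midrule
$\tF$: volatility may react to observed prices & $n^{-\af/(4\af+2)}$ & $n^{-1/8}$\\
$\tL$: exogenous noise, arbitrary leverage & $n^{-\af/(2\af+1)}$ & $n^{-1/4}$\\
$\tI$: exogenous noise, no leverage & $n^{-\af}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, the rate of \citet{BM} is a boundary of identification. A test using one day then attains the same exponent as the best test using infinitely many days. The second row has the exogenous noise assumed in that paper. There, long samples remove the effect of the noise, but they cannot pass the one-day exponent of the noise-free problem.

The main theorem differs from a minimax lower bound in three respects. The two laws are equal for each $n$ and for all horizons at once. The statement holds for every member of a large class of alternatives. Finally, its condition is necessary as well as sufficient.

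Our starting point is the Markovian projection of \citet{Gy}, extended to path functionals by \citet{BS} and to conditional laws by \citet{LSZ}. We project the squared volatility on the current efficient price and all past observations. Mimicking theorems give no regularity for the projected coefficient, and proving such regularity uniformly in $n$ is our main task. That a filter turns latent volatility into a functional of past returns is a familiar idea, see \citet{Ne} and \citet{CS}. \citet{BMe} match a Black--Scholes model on a time grid by a model with a different volatility, using a compensating drift. \citet{Do} studies the approximate indistinguishability of complete and incomplete markets. In our construction the price remains a martingale and the match is exact. To our knowledge, identification boundaries for volatility jumps have not been obtained before.

Section \ref{sec:2} formulates the problem and Section \ref{sec:3} constructs the mimicking models. Section \ref{sec:4} states the results and their consequences for tests. Section \ref{sec:5} gives an example and discusses the scope of the theory. All proofs are in Section \ref{sec:6}.

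\section{Identification problem and theoretical setup}\label{sec:2}
We write $c_t=\sigma_t^2$, and $\|\cdot\|_p$ for the $L^p$-norm. The noise level $\eta>0$ is fixed throughout. A \emph{model} at frequency $n$ is a filtered probability space that carries \eqref{model} and satisfies the following assumption.

\begin{ass}\label{ass}
$W$ is an $(\F_t)$-Brownian motion. The process $(c_t)_{t\ge0}$ is adapted and c\`adl\`ag, $c_0$ is non-random, and $0<K^-\le c_t\le K^+<\infty$. Each $\varepsilon_i$ is $\F_{t_i}$-measurable, has law $\mathcal N(0,\eta^2)$ and is independent of $\F_{t_i-}$, where $\F_{0-}=\sigma(X_0)$.
\end{ass}

We distinguish three nested types. Every model is of type $\tF$ (feedback). A model is of type $\tL$ (leverage) if $(\varepsilon_i)$ is independent of $(c,W)$. It is of type $\tI$ (independence) if $c$, $W$ and $(\varepsilon_i)$ are independent. The noise is i.i.d.\ in all three cases. In type $\tF$ the volatility may depend on past observed prices, as it does in GARCH models.

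Two models are \emph{equivalent} if their return sequences $(Y_i-Y_{i-1})_{i\ge1}$ have the same law. In a sequence $(\M_n)$, the model $\M_n$ has frequency $n$. The bounds $K^\pm$ may depend on the sequence, but not on $n$. We suppress the index $n$ on processes.

Let $\Cc_s=\sigma(c_r:r\le s)$. For $p\ge2$, define the modulus of continuity and the forecast modulus
\[
\omega_p(h)=\sup_{0\le s\le t\le s+h}\|c_t-c_s\|_p\,,\qquad
\chi_p(h)=\sup_{0\le s\le t\le s+h}\big\|\E[c_t\,|\,\Cc_s]-c_s\big\|_p\,.
\]
Both are non-decreasing and subadditive in $h$.

\begin{hypo}
For each $p\ge2$ there is a constant $C_p$ with $\omega_p(h)\le C_ph^{\af}$ for all $h>0$ and all $n$.
\end{hypo}

By the Kolmogorov--\v{C}entsov theorem, the paths of $c$ are then continuous. For each $\af'<\af$, their $\af'$-H\"older constant over a day has all moments bounded, uniformly in $n$ and in the day. Thus $H_0(\af)$ implies the null hypothesis of \citet{BJV} and \citet{BM} with any exponent below $\af$.

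\begin{alt}
The models are of type $\tI$. For each $p\ge2$ there is a constant $C_p$ with $\chi_p(h)\le C_ph^{\af}$ for all $h>0$ and all $n$.
\end{alt}

This condition restricts only the forecasts of the volatility. It holds for type $\tI$ models with
\begin{align}\label{decomp}
c_t=c_t^{(c)}+M_t\,,
\end{align}
where $c^{(c)}$ is continuous and obeys the bounds in $H_0(\af)$, and $M$ is a martingale in a filtration to which $c^{(c)}$ is adapted. A pure-jump It\^o semimartingale with bounded jumps and bounded spot characteristics is a martingale plus a Lipschitz process. Hence \eqref{decomp} allows jump components of any activity, as in the alternative of \citet{BM}.

\section{The mimicking models}\label{sec:3}
Fix $n$ and a model of type $\tI$. Let $\theta$ denote a generic c\`adl\`ag path with values in $[K^-,K^+]$. Put $\bar\theta_0=\theta_0$ and $\bar\theta_i=n\int_{t_{i-1}}^{t_i}\theta_r\,dr$, and define $\bar c_i$ in the same way. Let $\varphi(x;m,P)$ be the density of $\mathcal N(m,P)$.

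\subsection{The case with feedback}\label{sec:3.1}
In case $\tF$ we set $N=\sqrt n$ and $Z_i=Y_i$, and we write $\G_t=\sigma(Z_i:t_i\le t)$. Returns do not depend on $X_0$, so we may take $X_0\sim\mathcal N(0,1/N)$, independent of $(c,W,\varepsilon)$.

Let $t\in[t_i,t_{i+1})$. Given $c=\theta$ and $\G_t$, the law of $X_t$ is $\mathcal N(m_i,P_t)$. Its parameters follow the Kalman recursion, which starts from $m_{-1}=0$ and $P_{0-}=1/N$:
\begin{align}\label{kalman}
\lambda_i=\frac{P_{t_i-}}{P_{t_i-}+\eta^2}\,,\quad m_i=m_{i-1}+\lambda_i(Z_i-m_{i-1})\,,\quad P_t=\eta^2\lambda_i+\int_{t_i}^t\varsigma_r\,dr\,,\quad\varsigma_r=\theta_r\,.
\end{align}
The law of $c$ given $\G_{t_i}$ is
\[
\Pi_i(d\theta)\propto\varphi(Z_i;m_{i-1},P_{t_i-}+\eta^2)\,\Pi_{i-1}(d\theta)\,,
\]
where $\Pi_{-1}$ is the law of $c$. The law of $c$ given $\G_t$ and $X_t=x$, and the projected variance, are
\begin{align}\label{post}
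\Pi_{t,x}(d\theta)\propto\varphi(x;m_i,P_t)\,\Pi_i(d\theta)\,,\qquad v(t,x)=\int\varsigma_t\,d\Pi_{t,x}\,.
\end{align}
These are explicit functions of $Z_0,\ldots,Z_i$. A tilde means that they are evaluated at $\wt Z_0,\ldots,\wt Z_i$ instead.

Take a copy $(\wt X_0,\wt W,\wt\varepsilon)$ of $(X_0,W,\varepsilon)$. The mimicking model is defined, one sampling interval after another, by
\begin{align}\label{sde}
d\wt X_t=\sqrt{\wt c_t}\;d\wt W_t\,,\qquad\wt c_t=\wt v(t,\wt X_t)\,,\qquad\wt Y_i=\wt X_{t_i}+\wt\varepsilon_i\,,
\end{align}
with $\wt Z_i=\wt Y_i$. It has no latent volatility factor.

\subsection{The cases with exogenous noise}\label{sec:3.2}
In case $\tL$ we set $N=n$, $X_0=0$ and $Z_i=X_{t_i}$, and again $\G_t=\sigma(Z_i:t_i\le t)$. Now $\Pi_0$ is the law of $c$ and
\[
\Pi_i(d\theta)\propto\varphi(Z_i;Z_{i-1},\bar\theta_i/n)\,\Pi_{i-1}(d\theta)\,.
\]
A direct projection would be singular at the sampling times, where the conditional variance of $X$ vanishes. We therefore first redistribute the variance within each sampling interval.

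Fix $\tau\in(0,1)$ and a Lipschitz function $\psi$ on $[0,1]$, both depending only on $K^\pm$, such that
\[
\psi=0\text{ on }[0,\tau]\,,\qquad\psi(1)=1\,,\qquad\int_0^1\psi=1\,,\qquad0\le\psi\le1+\frac{K^-}{2K^+}\,.
\]
With $\hat v_i=\int\bar\theta_i\,\Pi_i(d\theta)$, define for $t\in[t_i,t_{i+1})$
\begin{align}\label{redis}
\varsigma_t=\hat v_i+\psi(nt-i)\,(\bar\theta_{i+1}-\hat v_i)\,,\qquad m_i=Z_i\,,\qquad P_t=\int_{t_i}^t\varsigma_r\,dr\,.
\end{align}
Then $\varsigma_t\in[K^-/2,2K^+]$.

Include the whole path of $c$ in $\F_0$, and replace $X$ by the solution of $dX_t=\sqrt{\varsigma_t}\,dW_t$ with $\theta=c$. On $[t_i,t_{i+1})$, the function $\varsigma$ is known at time $t_i$ and has integral $\bar c_{i+1}/n$. Hence this replacement leaves the joint law of $c$ and $(Z_i)$ unchanged. Given $c=\theta$ and $\G_t$, the law of $X_t$ is again $\mathcal N(m_i,P_t)$.

We define the mimicking model by \eqref{post} and \eqref{sde}, with $\wt Z_i=\wt X_{t_i}$. For $t\in[t_i,t_i+\tau/n]$ the Gaussian factor in \eqref{post} does not depend on $\theta$, and we read \eqref{post} as $\Pi_{t,x}=\Pi_i$. Since $\wt c$ is a functional of $\wt W$ alone, this model is of type $\tL$.

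In case $\tI$ no projection is needed. We include the path of $c$ in $\F_0$ and use
\begin{align}\label{interp}
\wt c_t=\bar c_i+\psi(nt-i)\,(\bar c_{i+1}-\bar c_i)\,,\qquad t\in[t_i,t_{i+1}]\,.
\end{align}

\section{Identification theory}\label{sec:4}
\subsection{The identification boundary}\label{sec:4.1}
Each type has its own time resolution:
\begin{align}\label{res}
w_n^{\tF}=n^{-1/(4\af+2)}\,,\qquad w_n^{\tL}=n^{-1/(2\af+1)}\,,\qquad w_n^{\tI}=n^{-1}\,.
\end{align}
Our main result says that the null hypothesis can be refuted only through lags above this resolution.

\begin{theo}\label{thm:1}
Let $\af\in(0,1/2]$ and $\star\in\{\tF,\tL,\tI\}$, and let $(\M_n)$ satisfy $H_1(\af)$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] There is a sequence $(\wt\M_n)$ of type $\star$ that satisfies $H_0(\af)$, such that $\wt\M_n$ is equivalent to $\M_n$ for every $n$.
\item[(ii)] For each $p\ge2$ there is a constant $C_p$ with $\omega_p(h)\le C_ph^{\af}$ for all $n$ and all $h\ge w_n^\star$.
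\end{enumerate}
\end{theo}

When the jumps come from a semimartingale, (ii) is a condition on the jumps alone.

\begin{cor}\label{cor}
In Theorem \ref{thm:1}, suppose that \eqref{decomp} holds with a square-integrable martingale $M$ such that $d\langle M\rangle_t\le\Lambda\,dt$, where $\Lambda$ does not depend on $n$. Then (i) holds if and only if
\begin{align}\label{crit}
\sup_{n}\,\sup_{t\ge0}\;\E\sum_{t<r\le t+w_n^\star}\bigg|\frac{\Delta\sigma_r^2}{(w_n^\star)^{\af}}\bigg|^p<\infty\qquad\text{for all }p\ge2\,.
\end{align}
\end{cor}

The sufficiency of (ii) comes from the following non-asymptotic estimate.

\begin{prop}\label{prop}
Consider any model of type $\tI$, and one of the cases $\tF$ and $\tL$. The model \eqref{sde} is well defined and equivalent to the given model. Let $\wt\omega_p$ be its modulus of continuity. For $p\ge2$ and $w\ge1/N$, put
\begin{align}\label{delta}
\delta=\omega_{8p}(w)+(Nw)^{-1/2}\,.
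\end{align}
With a constant $C$ that depends only on $p$, $\eta$ and $K^\pm$, we have
\begin{align}
\wt\omega_p(h)&\le\omega_p(h)+C\delta&&\text{for all }h>0\,,\label{long}\\
\wt\omega_p(h)&\le\chi_p(h)+C\delta^2\sqrt{Nh}&&\text{for }h\le w\text{ in case }\tF\,,\label{shortF}\\
\wt\omega_p(h)&\le C(1\wedge nh)\,\chi_p(h\vee n^{-1})+C\delta^2\sqrt{Nh}&&\text{for }h\le w\text{ in case }\tL\,.\label{shortL}
\end{align}
\end{prop}

\subsection{Key ideas of the proof}\label{sec:4.2}
The \emph{first step} shows that \eqref{sde} preserves, at each time, the joint law of the current price and all past observations. This gives equivalence. It also lets us evaluate any quantity that involves a single time in the original model, which is conditionally Gaussian.

The \emph{second step} uses that spot volatility can be estimated with error $\delta$. Two volatility paths drawn from the posterior therefore differ by about $\delta$. A stability estimate shows that their Kalman filters have relative distance of order $\delta$ too.

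In the \emph{third step}, we write the derivatives of a posterior mean as posterior covariances. Each is a product of two such differences, which yields the factor $\delta^2$. It\^o's formula then controls lags up to $1/N$.

The projected volatility need not be a martingale, and the bound on its drift is too large for longer lags. The \emph{fourth step} compares it with the ordinary filter, which is a martingale. The outcome is the bound $\delta^2\sqrt{Nh}$. For $\af=1/2$ this has the required order when $\delta\lesssim N^{-1/4}$.

\subsection{Consequences for tests}\label{sec:4.3}
Consider the type $\tI$ models with
\begin{align}\label{local}
c_t=c_t^{(c)}+n^{-\gamma}J_t\,,\qquad\gamma\ge0\,,
\end{align}
where the law of $(c^{(c)},J)$ does not depend on $n$. We suppose that $c^{(c)}$ satisfies Assumption \ref{ass} and $H_0(\af)$. The process $J$ is bounded, non-negative and c\`adl\`ag, with non-random $J_0$. In a filtration to which $c^{(c)}$ is adapted, it is the sum of a martingale and a uniformly Lipschitz process. The event $\Omega^J$ that $J$ jumps in $(0,1)$ has positive probability. Set
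\[
\gamma^{\tF}=\frac{\af}{4\af+2}\,,\qquad\gamma^{\tL}=\frac{\af}{2\af+1}\,,\qquad\gamma^{\tI}=\af\,.
\]
By a \emph{null sequence} we mean a sequence of models that satisfies $H_0(\af)$.

\begin{theo}\label{thm:2}
Let $\af\in(0,1/2]$ and $\star\in\{\tF,\tL,\tI\}$.
\begin{enumerate}
\item[(a)] If $\gamma\ge\gamma^\star$, there is a null sequence of type $\star$ under which, for every $n$, every test has the same rejection probability as under \eqref{local}. The test may use all returns on $[0,\infty)$, and any number of independent copies of them.
\item[(b)] If $\gamma<\gamma^{\tF}$, there are tests based on the first day whose rejection probability tends to zero under every null sequence, and tends to one under \eqref{local}, conditionally on $\Omega^J$.
\item[(c)] If $\gamma<\gamma^\star$, there are an integer $\kappa$ and tests based on $n^\kappa$ independent copies of the first day whose rejection probability tends to zero under every null sequence of type $\star$, and tends to one under \eqref{local}.
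\end{enumerate}
\end{theo}

\begin{rem}
The constructions of Section \ref{sec:3.2} do not use the noise. For $\eta=0$, the same proofs give (a) for $\star=\tL$, and (b) with $\gamma^{\tL}$ in place of $\gamma^{\tF}$. Thus the exponent of \citet{BJV} is also a boundary of identification in their noise-free setting.
\end{rem}

\section{An example and the scope of the results}\label{sec:5}
Let $c$ be a Markov chain that switches at rate $\nu$ between $K^-$ and $K^-+b$, where $b\le1$. Then $\omega_p\le b$ and $\chi_p(h)\le b\nu h$. Proposition \ref{prop} in case $\tF$, with $w=1/(Nb^2)$, gives an equivalent model with
\[
\|\wt c_t-\wt c_s\|_p\le b\nu|t-s|+C\,b^2n^{1/4}\,|t-s|^{1/2}\qquad\text{for all }s,t\ge0\,.
\]
A volatility that moves only by jumps thus produces the same returns as a continuous one. The constant in front of $|t-s|^{1/2}$ is bounded for $b=\mathcal O(n^{-1/8})$, and it tends to zero for smaller $b$.

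Equivalence persists when the same independent process is added to the observations of both models. One may add a second price factor with $\af$-regular volatility and arbitrary leverage, drift and price jumps. One may also add further noise that is non-Gaussian or serially dependent. The non-identification statements extend to such multi-factor models.

The forecast condition in $H_1(\af)$ cannot be dropped. In every model,
\[
\E[(Y_i-Y_{i-1})^2]=\E[\bar c_i]/n+2\eta^2\,.
\]
A deterministic volatility with a single step of size $b$ at time $1/2$ can therefore be mimicked under $H_0(\af)$ only if $b=\mathcal O(n^{-\af})$, whatever the type. Averaging over days does help when both the time and the direction of a jump are predictable.

We do not treat $\af>1/2$, nor leverage in the factor that carries the jumps. We also make no claim for the smaller null hypothesis that $c$ is an It\^o process with uniformly bounded drift and diffusion coefficients.

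\section{Proofs}\label{sec:6}
We use Burkholder's inequality in the form $\|\sum_jD_j\|_p\le C_p(\sum_j\|D_j\|_p^2)^{1/2}$, for martingale differences $D_j$ and $p\ge2$.

\subsection{Local volatility estimates}
The first lemma is a standard pre-averaging bound, cf.\ \citet{JLMPV}. We include the proof because we need it under feedback.

\begin{lem}\label{lem:est}
Consider any model. Let $(N,Z_i)$ be either $(\sqrt n,Y_i)$ or $(n,X_{t_i})$, and let $Nw\ge4$. For each $t\ge0$ there are a probability density $g_t$ on $(t,t+w]$ and a quadratic polynomial $\hat A(t)$ in the increments of $Z$ within $(t,t+w]$, both determined by $(n,N,t,w,\eta)$, such that
\[
\|\hat A(t)-A(t)\|_p\le C(Nw)^{-1/2}\,,\qquad\text{where }A(t)=\int g_t(r)\,c_r\,dr\,.
\]
This holds for all $p\ge2$, with $C$ depending only on $p$, $\eta$ and $K^+$.
\end{lem}

\begin{proof}
If $Z_i=X_{t_i}$, read $\eta=0$ and $\varepsilon=0$ below. Let $k=\lceil n/N\rceil$. The interval contains $B=\lfloor nw/(2k)\rfloor\ge Nw/8$ disjoint blocks of $2k$ consecutive sampling times. For a block that starts at $t_i$, put
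\[
\bar Z=\frac1k\sum_{l=0}^{k-1}(Z_{i+k+l}-Z_{i+l})=\int g\,dX+\bar\varepsilon\,,\qquad g=\frac1k\sum_{l=0}^{k-1}\mathbf 1_{(t_{i+l},t_{i+k+l}]}\,.
\]
The number $G=\int g^2$ lies in $[k/(2n),k/n]$. The variable $\bar\varepsilon$ has law $\mathcal N(0,2\eta^2/k)$ and is independent of $\F_{t_i-}$. Since $\eta^2/k\le\eta^2k/n$, we have $\|\bar Z^2\|_p\le CG$.

For each $\varepsilon_j$ in the block, $\E[\varepsilon_j\int g\,dX\,|\,\F_{t_i-}]=0$. Indeed, the integral up to $t_j$ is $\F_{t_j-}$-measurable, and the remainder is centered given $\F_{t_j}$. Hence the variables
\[
G^{-1}\Big(\bar Z^2-2\eta^2/k-\int g^2(r)\,c_r\,dr\Big)
\]
of successive blocks are martingale differences, bounded in $L^p$. Let $\hat A(t)$ and $g_t$ be the averages of $(\bar Z^2-2\eta^2/k)/G$ and of $g^2/G$ over the $B$ blocks. Burkholder's inequality gives the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
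We treat the cases $\tF$ and $\tL$ together. Put $q=8p$. Constants depend only on $p$, $\eta$ and $K^\pm$. Note that $\delta\le K^++1$. In case $\tF$ we call every time \emph{active}. In case $\tL$, the active times are those in the intervals $[t_i+\tau/n,t_{i+1})$.

For a bounded measurable function $\xi$ of the path, define for $t\in[t_i,t_{i+1})$
\[
u^\xi(t,x)=\int\xi\,d\Pi_{t,x}\,,\qquad U_t^\xi=u^\xi(t,X_t)=\E[\xi(c)\,|\,\G_t,X_t]\,,\qquad V_t^\xi=\int\xi\,d\Pi_i=\E[\xi(c)\,|\,\G_t]\,.
\]
Let $\wt U^\xi$ and $\wt V^\xi$ be the same functions of $(\wt X,\wt Z)$. We identify $\xi$ with the random variable $\xi(c)$.

Fix $Z_0,\ldots,Z_i$. On the active part of $[t_i,t_{i+1})$, $P_t$ is bounded away from zero and Lipschitz in $t$, uniformly in $\theta$. So all $x$-derivatives of $\varphi(x;m_i,P_t)$ are bounded. The normalizing constant in \eqref{post} is positive and continuous in $(t,x)$, up to the right endpoint. This has two consequences.

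First, $\sqrt v$ is bounded and locally Lipschitz in $x$, uniformly in $t$. Second, $u^\xi$, $\partial_xu^\xi$ and $\partial_x^2u^\xi$ are continuous, and $u^\xi$ is absolutely continuous in $t$. Its time derivative is locally bounded and locally Lipschitz in $x$, uniformly in $t$. Hence It\^o's formula applies to $u^\xi$. On the inactive part of the interval, $v$ and $u^\xi$ are constant.

We begin with the \emph{first step} of Section \ref{sec:4.2}.

\begin{lem}\label{lem:law}
Equation \eqref{sde} has a unique strong solution, and it defines a model. For every $t$,
\begin{align}\label{law}
\big(\wt X_t,(\wt Z_j)_{t_j\le t}\big)\overset{d}{=}\big(X_t,(Z_j)_{t_j\le t}\big)\,.
\end{align}
Moreover, $\wt U^\xi$ has continuous paths.
\end{lem}

\begin{proof}
Existence and pathwise uniqueness hold on each sampling interval, because the coefficient is bounded and locally Lipschitz. By dominated convergence $\wt c$ is c\`adl\`ag. It takes values in $[K^-/2,2K^+]$, and $\wt c_0=c_0$.

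We use the following case of Corollary 3.7 in \citet{BS}. Suppose that $dX_t=\sqrt{\varsigma_t}\,dW_t$ with a bounded adapted $\varsigma$, and that $v(t,X_t)=\E[\varsigma_t|X_t]$. Then the equation with coefficient $\sqrt{v}$ has a weak solution with the same one-dimensional marginals as $X$.

Statement \eqref{law} holds at $t=0$. Suppose that it holds at $t_i$. Apply the quoted result on $[t_i,t_{i+1}]$, conditionally on $Z_0,\ldots,Z_i$. Pathwise uniqueness implies uniqueness in law, so
\[
(\wt X_t,\wt Z_0,\ldots,\wt Z_i)\overset d=(X_t,Z_0,\ldots,Z_i)\,,\qquad t\in[t_i,t_{i+1}]\,.
\]
In both models, the next observation is obtained from the price at $t_{i+1}$ in the same way. Independent noise is added in case $\tF$, and nothing is added in case $\tL$. This proves \eqref{law} by induction.

Continuity of $\wt U^\xi$ needs checking only at the sampling times. In case $\tF$, we have the identity
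\[
\varphi(Z_i;m_{i-1},P_{t_i-}+\eta^2)\,\varphi(x;m_i,P_{t_i})=\varphi(x;m_{i-1},P_{t_i-})\,\varphi(Z_i;x,\eta^2)\,.
\]
The last factor is free of $\theta$, so $\Pi_{t_i,x}=\Pi_{t_i-,x}$. In case $\tL$, we have $\Pi_{t_i,x}=\Pi_i=\Pi_{t_i-,Z_i}$ and $\wt Z_i=\wt X_{t_i}$.
\end{proof}

By \eqref{law}, the sequences $(\wt Z_i)$ and $(Z_i)$ have the same law. This proves the equivalence of the models in both cases.

We turn to the \emph{second step}. For each $t$ there is a $\G_t$-measurable $\hat c_t$ with
\begin{align}\label{spot}
\|c_r-\hat c_t\|_q\le C\delta\qquad\text{whenever }|r-t|\le2w\,.
\end{align}
If $t\ge w$ and $Nw\ge4$, take $\hat c_t=\hat A(t-w)$ from Lemma \ref{lem:est}. Otherwise take $\hat c_t=c_0$. In checking \eqref{spot} we use $\omega_q(3w)\le3\omega_q(w)$, and that $\delta\ge1/2$ if $Nw<4$.

Call a process $c'$, defined on an extension of the probability space, a \emph{replica at time} $t$ if $(c',(Z_j)_{t_j\le t})$ has the same law as $(c,(Z_j)_{t_j\le t})$. Comparing both $c_r$ and $c_r'$ with $\hat c_{r\wedge t}$ gives
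\begin{align}\label{rep}
\|c_r-c_r'\|_q\le C\delta\qquad\text{for all }r\le t+2w\,.
\end{align}
For an active $t\in[t_i,t_{i+1})$, define the following functions of $\theta$:
\[
S=-\frac{X_t-m_i}{P_t}\,,\qquad Q=S^2-\frac1{P_t}\,,\qquad\ell=\log\varphi(X_t;m_i,P_t)\,.
\]
When they are used as random variables, unprimed quantities are evaluated at $\theta=c$ and primed ones at $\theta=c'$, with the same $Z$ and $X_t$.

\begin{lem}\label{lem:stab}
Let $t$ be active and let $c'$ be a replica at time $t$. Then $\|S\|_{4p}\le C\sqrt N$ and
\[
N^{-1/2}\|S-S'\|_{2p}+N^{-1}\|Q-Q'\|_{2p}+N^{-1}\|\varsigma_tQ-\varsigma_t'Q'\|_{2p}+\|\ell-\ell'\|_{2p}\le C\delta\,.
\]
\end{lem}

\begin{proof}
We first show that $C^{-1}\le NP_t\le C$ for all $\theta$, and that
\begin{align}\label{stab}
\|\varsigma_t-\varsigma_t'\|_q+N\|P_t-P_t'\|_q+\sqrt N\,\|m_i-m_i'\|_{q/2}\le C\delta\,.
\end{align}
In case $\tL$ this follows from \eqref{redis} and \eqref{rep}, since $m_i=m_i'$ and $t_{i+1}\le t+w$.

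In case $\tF$ we have $n=N^2$ and $P_{t_{j+1}-}=f(P_{t_j-})+\bar\theta_{j+1}/n$, with the increasing function $f(x)=x-x^2/(x+\eta^2)$. Let $\alpha=1\wedge\eta\sqrt{K^-}$, and choose $\beta\ge1$ with $\beta^2\ge K^+(\beta+\eta^2)$. Then
\[
f(\alpha/N)+K^-/n\ge\alpha/N\,,\qquad f(\beta/N)+K^+/n\le\beta/N\,.
\]
By induction, $\alpha\le NP_{t_j-}\le\beta$ for all $j$. Hence $\rho/N\le\lambda_j\le C/N$ with a constant $\rho>0$, and the bounds on $NP_t$ follow.

Put $d_j=\lambda_j-\lambda_j'$. Then $d_0=0$, and \eqref{kalman} gives
\[
d_j=(1-\lambda_j)(1-\lambda_j')\Big(d_{j-1}+\frac{\bar c_j-\bar c_j'}{n\eta^2}\Big)\,.
\]
For $j\le i$, the bound \eqref{rep} yields $\|d_j\|_q\le(1-\rho/N)\|d_{j-1}\|_q+C\delta N^{-2}$. Iterating this, and then using the recursion once more, we obtain
\begin{align}\label{gain}
\|d_j\|_q\le C\delta N^{-1}\,,\qquad\|d_j-d_{j-1}\|_q\le C\delta N^{-2}\,.
\end{align}
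Since $P_t-P_t'=\eta^2d_i+\int_{t_i}^t(c_r-c_r')\,dr$, this controls the second term in \eqref{stab}. The first is controlled by \eqref{rep}.

For the third term, let $e_j=Z_j-m_{j-1}$ be the innovations computed with the true path. Given $c$, they are independent centered normal variables with variances at most $\beta+\eta^2$. Therefore $\|\sum_{l=j}^ie_l\|_q\le C\sqrt{i-j+1}$. We have $m_0=m_0'$ and
\[
m_j-m_j'=(1-\lambda_j')(m_{j-1}-m_{j-1}')+d_je_j\,.
\]
The coefficients depend on the data through $c'$, so a martingale inequality is not available. We sum by parts instead. With $b_j=d_j\prod_{l=j+1}^i(1-\lambda_l')$, so that $b_0=0$,
\[
m_i-m_i'=\sum_{j=1}^ib_je_j=\sum_{j=1}^i(b_j-b_{j-1})\sum_{l=j}^ie_l\,.
\]
Here $|b_j-b_{j-1}|\le|d_j-d_{j-1}+\lambda_j'd_{j-1}|\exp(-\rho(i-j)/N)$. By \eqref{gain} and H\"older's inequality,
\[
\|m_i-m_i'\|_{q/2}\le C\delta N^{-2}\sum_{l\ge0}\exp(-\rho l/N)\sqrt{l+1}\le C\delta N^{-1/2}\,.
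\]
This proves \eqref{stab}.

In both cases, put $\zeta=\sqrt N(X_t-m_i)$. Given $c$ and $\G_t$, it has law $\mathcal N(0,NP_t)$. So all its moments are bounded, which gives the bound on $S$. By \eqref{stab}, $\|\zeta-\zeta'\|_{4p}\le C\delta$, and hence $\|\zeta'\|_{4p}\le C$.

Each of $S/\sqrt N$, $Q/N$, $\varsigma_tQ/N$ and $\ell-\frac12\log N$ is a polynomial of degree at most two in $\zeta$. Its coefficients are bounded Lipschitz functions of $(NP_t,\varsigma_t)$ on the range of this pair. The difference from the primed version is therefore at most
\[
C(1+\zeta^2)\big(N|P_t-P_t'|+|\varsigma_t-\varsigma_t'|\big)+C(1+|\zeta|+|\zeta'|)\,|\zeta-\zeta'|\,.
\]
By H\"older's inequality, this has $L^{2p}$-norm at most $C\delta$.
\end{proof}

The next lemma carries out the \emph{third} and \emph{fourth steps}.

\begin{lem}\label{lem:key}
Let $s\ge0$ and $\xi=\int c_r\,\mu(dr)$, where $\mu$ is a probability measure on $[0,s+2w]$. Then
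\[
\|\wt U_t^\xi-\wt U_s^\xi\|_p\le C\delta^2\sqrt{N(t-s)}\qquad\text{for all }t\ge s\,.
\]
\end{lem}

\begin{proof}
We drop the superscript $\xi$. By \eqref{rep}, $\|\xi-\xi'\|_q\le C\delta$ for every replica at a time $r\ge s$.

Let $r\ge s$ be active. At $x=X_r$ the Gaussian density satisfies $\partial_x\varphi=S\varphi$, $\partial_x^2\varphi=Q\varphi$ and $\partial_r\varphi=\frac12\varsigma_rQ\varphi$, where $\partial_r$ is the right derivative. With covariances taken under $\Pi_{r,X_r}$, we obtain at the point $(r,X_r)$
\[
\partial_xu=\Cov(\xi,S)\,,\qquad\partial_x^2u=\Cov(\xi,Q)-2\Cov(\xi,S)\int S\,d\Pi_{r,X_r}\,,\qquad\partial_ru=\tfrac12\Cov(\xi,\varsigma_rQ)\,.
\]
Draw $c'$ from $\Pi_{r,X_r}$, conditionally independently of $c$ given $(\G_r,X_r)$. This is a replica at time $r$. For $T\in\{S,Q,\varsigma_rQ\}$,
\[
\Cov(\xi,T)=\tfrac12\,\E\big[(\xi-\xi')(T-T')\,\big|\,\G_r,X_r\big]\,,\qquad\|\Cov(\xi,T)\|_{4p/3}\le\|\xi-\xi'\|_{4p}\|T-T'\|_{2p}\,.
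\]
Lemma \ref{lem:stab}, together with the inequalities of Jensen and H\"older, gives
\[
\|\partial_xu(r,X_r)\|_p\le C\delta^2\sqrt N\,,\qquad\|\partial_x^2u(r,X_r)\|_p+\|\partial_ru(r,X_r)\|_p\le C\delta^2N\,.
\]
At inactive times these derivatives vanish. By \eqref{law}, the same bounds hold in the mimicking model. Apply It\^o's formula on each sampling interval, and recall that $\wt U$ is continuous. The Burkholder--Davis--Gundy and Minkowski inequalities yield
\begin{align}\label{ito}
\|\wt U_{r+h}-\wt U_r\|_p\le C\delta^2\big(\sqrt{Nh}+Nh\big)\le C\delta^2\sqrt{Nh}\,,\qquad r\ge s\,,\quad h\le1/N\,.
\end{align}
This proves the claim for $t-s\le1/N$.

Next we show that
\begin{align}\label{compare}
\|\wt U_r-\wt V_r\|_p=\|U_r-V_r\|_p\le C\delta^2\,,\qquad r\ge s\,.
\end{align}
The equality follows from \eqref{law}. At inactive times $U_r=V_r$. For an active $r\in[t_i,t_{i+1})$, write $\varphi_\theta=\exp(\ell(\theta))$. Then
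\[
U_r-V_r=\frac{\iint(\xi(\theta)-\xi(\theta'))(\varphi_\theta-\varphi_{\theta'})\,\Pi_i(d\theta)\,\Pi_i(d\theta')}{2\int\varphi_\theta\,\Pi_i(d\theta)}\,.
\]
We use $|x-y|\le\frac12(x+y)|\log x-\log y|$ and the symmetry in $(\theta,\theta')$. This gives
\[
|U_r-V_r|\le\tfrac12\,\E\big[\,|\xi-\xi'|\,|\ell-\ell'|\;\big|\;\G_r,X_r\big]\,,
\]
where $c'$ is now drawn from $\Pi_i$, conditionally independently of $(c,X_r)$ given $\G_r$. This is again a replica at time $r$, so Lemma \ref{lem:stab} proves \eqref{compare}.

Finally, let $t-s>1/N$. The process $V$ is a martingale and a functional of $(Z_i)$, so $\wt V$ is a martingale too. Divide $[s,t]$ into $\lceil N(t-s)\rceil$ equal parts. By \eqref{ito} and \eqref{compare}, the increment of $\wt V$ over each part has $L^p$-norm at most $C\delta^2$. Burkholder's inequality gives $\|\wt V_t-\wt V_s\|_p\le C\delta^2\sqrt{N(t-s)}$. Applying \eqref{compare} at $s$ and $t$ completes the proof.
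\end{proof}

We can now prove the three bounds. In the given model of type $\tI$, the pair $(X_s,(Z_j)_{t_j\le s})$ is a function of $(c_r)_{r\le s}$ and of variables independent of $c$. Therefore
\begin{align}\label{forecast}
\big\|\E[c_t-c_s\,|\,\G_s,X_s]\big\|_p\le\chi_p(t-s)\,,\qquad t\ge s\,.
\end{align}
In case $\tL$ we use this only at sampling times $s$, where it is not affected by the redistribution \eqref{redis}.

\medskip\noindent\emph{Proof of \eqref{shortF}.} Let $s\le t\le s+w$. In case $\tF$ we have $\wt c_t=\wt U_t^{c_t}$, so
\[
\wt c_t-\wt c_s=\big(\wt U_t^{c_t}-\wt U_s^{c_t}\big)+\wt U_s^{c_t-c_s}\,.
\]
Lemma \ref{lem:key} bounds the first term. The second is bounded by \eqref{law} and \eqref{forecast}.

\medskip\noindent\emph{Proof of \eqref{shortL}.} Write $\psi_t=\psi(nt-i)$. In case $\tL$,
\begin{align}\label{repL}
\wt c_{t_i}=\wt U_{t_i}^{\bar c_i}\,,\qquad\wt c_t=\wt c_{t_i}+\psi_t\big(\wt U_t^{\bar c_{i+1}}-\wt c_{t_i}\big)\,,\qquad t\in[t_i,t_{i+1}]\,.
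\end{align}
The right endpoint is included because $\psi(1)=1$. Let $i<j$ with $t_j-t_i\le w$, let $r\in[t_i,t_j]$, and put $s_0=t_{(i-1)\vee0}$. We decompose
\[
\wt U_r^{\bar c_j}-\wt c_{t_i}=\big(\wt U_r^{\bar c_j}-\wt U_{s_0}^{\bar c_j}\big)-\big(\wt U_{t_i}^{\bar c_i}-\wt U_{s_0}^{\bar c_i}\big)+\wt U_{s_0}^{\bar c_j-\bar c_i}\,.
\]
Both $\bar c_i$ and $\bar c_j$ are averages of $c$ over times in $[s_0,t_j]$, and $t_j-s_0\le2(t_j-t_i)\le2w$. Lemma \ref{lem:key}, \eqref{law} and \eqref{forecast} give
\begin{align}\label{grid}
\big\|\wt U_r^{\bar c_j}-\wt c_{t_i}\big\|_p\le C\delta^2\sqrt{j-i}+4\chi_p(t_j-t_i)\,.
\end{align}
With $r=t_j$, this bounds the increments of $\wt c$ between sampling times.

For $t_i\le s\le t\le t_{i+1}$, formula \eqref{repL} gives
\[
\wt c_t-\wt c_s=(\psi_t-\psi_s)\big(\wt U_s^{\bar c_{i+1}}-\wt c_{t_i}\big)+\psi_t\big(\wt U_t^{\bar c_{i+1}}-\wt U_s^{\bar c_{i+1}}\big)\,.
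\]
By \eqref{grid} with $j=i+1$ and by Lemma \ref{lem:key}, the $L^p$-norm of this is at most
\[
Cn(t-s)\chi_p(1/n)+C\delta^2\sqrt{n(t-s)}\,.
\]
Every interval of length at most $w$ splits into at most three pieces of these two kinds. This proves \eqref{shortL}.

\medskip\noindent\emph{Proof of \eqref{long}.} By \eqref{spot} and Jensen's inequality, each of $U_t^{c_t}$, $U_{t_i}^{\bar c_i}$ and $U_t^{\bar c_{i+1}}$ is within $C\delta$ of $\hat c_t$ in $L^p$, for $t\in[t_i,t_{i+1})$. With \eqref{law} and \eqref{repL}, we get $\|\wt c_t-\hat c_t(\wt Z)\|_p\le C\delta$ in both cases. Since $\wt Z$ and $Z$ have the same law,
\[
\|\wt c_t-\wt c_s\|_p\le\|\hat c_t-\hat c_s\|_p+C\delta\le\|c_t-c_s\|_p+C\delta\,.
\]
This completes the proof of Proposition \ref{prop}.\qed

\subsection{Proof of Theorem \ref{thm:1}}
From now on, constants may also depend on the bounds in the hypotheses, but never on $n$.

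\medskip\noindent\emph{(ii) implies (i).} In the cases $\tF$ and $\tL$, apply Proposition \ref{prop} with $w=w_n^\star=N^{-1/(2\af+1)}$. The model \eqref{sde} does not depend on $p$. We have $(Nw)^{-1/2}=w^{\af}$, so (ii) gives $\delta\le Cw^{\af}$. For $h\ge w$, the bound \eqref{long} yields $\wt\omega_p(h)\le Ch^{\af}$. For $h\le w$, we use $\af\le1/2$ to obtain
\[
\delta^2\sqrt{Nh}\le Cw^{\af}(h/w)^{1/2}\le Ch^{\af}\,,\qquad(1\wedge nh)(h\vee n^{-1})^{\af}\le h^{\af}\,.
\]
Together with $H_1(\af)$, the bounds \eqref{shortF} and \eqref{shortL} show that $H_0(\af)$ holds.

In case $\tI$, the process \eqref{interp} has the same integral as $c$ over every sampling interval. So the two models are equivalent. By (ii),
\[
\|\bar c_{i+1}-\bar c_i\|_p+\|\wt c_t-c_t\|_p\le Cn^{-\af}\qquad\text{for all }i\text{ and }t\,.
\]
The first bound gives $\wt\omega_p(h)\le Cn^{1-\af}h\le Ch^{\af}$ for $h\le1/n$. The second gives $\wt\omega_p(h)\le\omega_p(h)+Cn^{-\af}\le Ch^{\af}$ for $h\ge1/n$.

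\medskip\noindent\emph{(i) implies (ii).} Put $w=4w_n^\star$. In the cases $\tF$ and $\tL$, take $A(t)$ and $\hat A(t)$ from Lemma \ref{lem:est}, with $Z_i=Y_i$ and $Z_i=X_{t_i}$ respectively. In case $\tI$, let $\hat A(t)=A(t)=\bar c_j$, where $[t_{j-1},t_j]$ is the first sampling interval contained in $(t,t+w]$. In all cases, and in both models,
\begin{align}\label{Aerr}
\|\hat A(t)-A(t)\|_p\le Cw^{\af}\,.
\end{align}

The process $\hat A$ has the same law in $\M_n$ and $\wt\M_n$. In case $\tF$, it is a function of the returns. In case $\tL$, the returns are the increments of $X$ plus an independent Gaussian sequence of known law. Gaussian characteristic functions have no zeros, so the law of the increments of $X$ is determined. In case $\tI$, the characteristic function of these increments at $(x_1,\ldots,x_k)$ equals $\E\exp(-\sum_jx_j^2\bar c_j/(2n))$. This Laplace transform determines the law of $(\bar c_j)$.

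We apply \eqref{Aerr} in both models and $H_0(\af)$ in $\wt\M_n$. It follows that, in $\M_n$,
\begin{align}\label{Ainc}
\|A(t)-A(s)\|_p\le C(|t-s|+w)^{\af}\,,\qquad\|A(t)-\wt c_0\|_p\le C(t+w)^{\af}\,,
\end{align}
where $\wt c_0$ is the non-random initial value in $\wt\M_n$.

Let $A^-(t)=A(t-w)$ for $t\ge w$, and $A^-(t)=\wt c_0$ for $t<w$. This variable is $\Cc_t$-measurable, and $\|A(t)-A^-(t)\|_p\le Cw^{\af}$ by \eqref{Ainc}. The identity
\[
c_t-A^-(t)=\E\big[c_t-A(t)\,\big|\,\Cc_t\big]+\E\big[A(t)-A^-(t)\,\big|\,\Cc_t\big]
\]
gives $\|c_t-A^-(t)\|_p\le\chi_p(w)+Cw^{\af}$. Hence $\|c_t-A(t)\|_p\le Cw^{\af}$ for all $t$. With \eqref{Ainc} we conclude that $\omega_p(h)\le C(h+w)^{\af}$, which implies (ii).\qed

\subsection{Proof of Corollary \ref{cor}}
For $p\ge2$, the Burkholder--Davis--Gundy and Burkholder--Rosenthal inequalities (\citealp{Bu}; \citealp{LLP}) give
\[
C^{-1}\,\E\sum_{s<r\le t}|\Delta M_r|^p\le\E|M_t-M_s|^p\le C\,\E\big(\langle M\rangle_t-\langle M\rangle_s\big)^{p/2}+C\,\E\sum_{s<r\le t}|\Delta M_r|^p\,.
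\]
Put $w=w_n^\star$, and note that $\Delta M=\Delta\sigma^2$. If (ii) holds, then $\|M_{t+w}-M_t\|_p\le Cw^{\af}$. The left inequality then gives \eqref{crit}.

Conversely, assume \eqref{crit}. For $w\le h\le1$ and $p\ge1/\af$, the right inequality gives
\[
\omega_p(h)\le Ch^{\af}+Ch^{1/2}+C(h/w)^{1/p}w^{\af}\le Ch^{\af}\,.
\]
Smaller $p$ follow by monotonicity, and lags $h>1$ by the boundedness of $c$. So (ii) holds.\qed

\subsection{Proof of Theorem \ref{thm:2}}
Put $b=n^{-\gamma}$, and note that $(w_n^\star)^{\af}=n^{-\gamma^\star}$. The models \eqref{local} satisfy $H_1(\af)$, and $\omega_p(h)\le C(h^{\af}+b)$. If $\gamma\ge\gamma^\star$, condition (ii) of Theorem \ref{thm:1} holds. This proves (a).

Now let $\gamma<\gamma^\star$. Take $w=4w_n^\star$ and $\hat A$ as in \eqref{Aerr}. Choose an even $p$ so large that $w^{\af p-1}=o(b^p/\log n)$, and set
\[
R=\sum_{j\ge0:\,(j+3)w\le1}\Big(\hat A\big((j+2)w\big)-\hat A(jw)\Big)^p\,.
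\]
Under a null sequence, \eqref{Aerr} gives
\begin{align}\label{R0}
\E[R]\le Cw^{\af p-1}=o(b^p/\log n)\,.
\end{align}
Under \eqref{local}, let $R_J$ be the same sum with $\hat A$ replaced by the corresponding weighted averages of $J$. By the triangle inequality in $\ell^p$,
\begin{align}\label{R1}
R^{1/p}\ge b\,R_J^{1/p}-\Gamma\,,\qquad\text{where }\Gamma\ge0\text{ and }\E[\Gamma^p]\le Cw^{\af p-1}=o(b^p)\,.
\end{align}
Suppose that $J$ jumps at $r\in(0,1)$, and choose $j$ with $r\in((j+1)w,(j+2)w]$. As $n\to\infty$, the two averages in the $j$th summand of $R_J$ converge to $J_r$ and $J_{r-}$. Hence $\liminf_nR_J>0$ on $\Omega^J$.

For $\star=\tF$, the statistic $R$ is a function of the returns of the first day. By \eqref{R0} and \eqref{R1}, the test that rejects when $R>b^p/\log n$ proves (b).

For (c), Fatou's lemma and \eqref{R1} give $\liminf_nb^{-p}\E[R]>0$ under \eqref{local}. We construct an estimator $\hat R$ of $\E[R]$ from the first day that is unbiased in every model of type $\star$.

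For $\star=\tF$, take $\hat R=R$. For $\star=\tL$, we have $R=\Phi(\Delta X)$, where $\Phi$ is a polynomial and $\Delta X=(X_{t_j}-X_{t_{j-1}})_{j\le n}$. For $\star=\tI$, $R$ is a polynomial in $(\bar c_j)$. Replace each power $\bar c_j^{\,k}$ by $n^k(X_{t_j}-X_{t_{j-1}})^{2k}/(2k-1)!!$. This gives a polynomial $\Phi$ with $\E[\Phi(\Delta X)]=\E[R]$.

In these last two cases, let $\varepsilon'$ be an independent copy of the noise, and set
\[
\hat R=\E\big[\Phi(\Delta Y+\mathrm i\,\Delta\varepsilon')\,\big|\,\Delta Y\big]\,.
\]
This is real by symmetry. The law of $\Delta\varepsilon+\mathrm i\,\Delta\varepsilon'$ is invariant under multiplication by complex numbers of modulus one. So all non-constant monomials in this vector have mean zero. The vector is independent of $\Delta X$, and therefore $\E[\hat R]=\E[\Phi(\Delta X)]=\E[R]$.

In each case, $\hat R$ is a polynomial of degree at most $2p$ in $n$ returns, and its coefficients grow at most polynomially in $n$. The moments of the returns are bounded uniformly in $n$. Thus the variance of $\hat R$ is $\mathcal O(n^{\kappa_0})$, with $\kappa_0$ depending only on $p$.

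Take an integer $\kappa>\kappa_0+2\gamma p$. Reject when the average of $\hat R$ over $n^\kappa$ independent days exceeds $b^p/\log n$. Chebyshev's inequality, \eqref{R0} and the lower bound on $\E[R]$ prove (c).\qed

\end{document}
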